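# Quantum Local Differential Privacy Can Be Exponentially More Powerful than Separable Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally differentially private measurements are equivalent to quantum statistical queries, and are therefore weaker than ordinary single-copy measurements. We show that the comparison can be reversed when users send quantum messages. We construct $M$ states that a noninteractive $(\varepsilon,\delta)$-locally private algorithm identifies from $O(\varepsilon^{-2}\log M)$ copies, with $\delta=M^{-\Omega(1)}$. Every separable measurement needs $M^{\Omega(1)}$ copies, even with no privacy constraint and with unlimited sequential measurements of each copy. An exponential gap remains against measurements that entangle $k$ copies at a time, for $k$ up to a fixed power of the number of qubits. As a consequence, we obtain a locally private shadow tomography algorithm for observables that no such measurement can estimate from polynomially many copies.

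## 1 Introduction

In the *local* model of differential privacy, each user randomizes her own record before sending it to an untrusted curator. Classically, this comes at a high price. Locally private learning is polynomially equivalent to learning from statistical queries [1, 2], and for noninteractive protocols a sufficiently small additive privacy error $\delta$ adds no power [3]. We ask how much of the power of *quantum* learning is compatible with local privacy.

**Restricted measurements.** A learner with copies of an unknown state may be limited to quantum statistical queries (QSQ) [4], may measure one copy at a time, or may measure many copies jointly. Single-copy measurements can be exponentially stronger than QSQs [5], and joint measurements can be exponentially stronger than single-copy ones [6]. The second gap is known as the advantage of quantum memory. It persists against learners that measure $k$ copies at a time [7, 8].

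**Differential privacy.** Aaronson and Rothblum [9] introduced locally private measurements under the name of trivial measurements. Angrisani and Kashefi [10] proved that they are equivalent to QSQs, which places them at the bottom of this hierarchy. They asked whether more general forms of quantum local differential privacy (QLDP) are stronger, and whether QLDP algorithms can perform shadow tomography.

The general definition of QLDP, due to Hirche, Rouzé and Stilck França [11], lets each user send the output of a quantum channel. It has been studied for binary hypothesis testing [12, 13], for privacy–utility tradeoffs [14], and in comparison with classical private mechanisms [15].

The closest work to ours is by Bhalerao, Nuradha and Leditzky [16]. They show that an $(\varepsilon,\delta)$-QLDP channel with input dimension $d$ and $\varepsilon\le\ln\frac{d}{d-1}$ is within diamond distance $(d-1)\delta$ of an entanglement-breaking channel. Thus, when $\varepsilon$ and $\delta$ are exponentially small in the number of qubits, single-copy measurements simulate the curator and the advantage of quantum memory disappears. Their argument does not apply to constant $\varepsilon$.

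**Our contribution.** We prove that the exponential advantage of quantum memory survives local privacy. For any $k$ and $h$ we give a learning problem on $\mathrm{poly}(k,h)$ qubits with the following properties.

- An $(\varepsilon,2^{-h})$-QLDP algorithm solves it with $\mathrm{poly}(k,h)/\varepsilon^2$ users. Privacy holds for all input states, with no promise.
- A non-private learner that entangles at most $k$ copies at a time needs more than $2^h$ copies.

To our knowledge, this is the first superpolynomial advantage of a locally private learner over non-private single-copy learners. It rules out any characterization of approximate QLDP by an oracle that single-copy or $k$-copy measurements can implement. Our results concern sample complexity, and our proof needs $\delta>0$.

The construction starts from states proportional to $\mathbb I+O_t$, where $O_t$ is the real part of a hidden Weyl operator. Such states are hard for few-copy measurements [6, 7, 8]. If every input had this form, forwarding it with small probability would be private. On an arbitrary input, the user must erase almost everything except $O_t$, without knowing $t$.

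To make this possible we attach a *key register*. The user extracts a quantum one-time pad [17] from it in one of exponentially many incompatible ways, chosen at random. On the intended states, every choice leaves $O_t$ intact. No input can control much more of the pad than that. Yet the key register does not reveal $t$ to a few-copy measurement.

The key register is built from $3\times3$ grids of unitaries that commute along rows and columns, as in the magic square [18]. All other pairs are in generic position. We arrange this with random unitaries on overlapping tensor factors, in the manner of Charlesworth and Collins [19]. The analysis uses an inequality of Haagerup and Thorbjørnsen [20] and a net argument like those in [21].

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Expectations over finite sets are uniform. The operator norm is $\|\cdot\|$ and the trace norm is $\|\cdot\|_1$. A *contraction* is an operator of norm at most 1. The number of qubits of a system is the binary logarithm of its dimension.

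### 2.1 Quantum computing

Let $q$ be an odd prime and $\omega=e^{2\pi \mathrm i/q}$. On $\mathbb C^q$, let $X|a\rangle=|a+1\rangle$ and $Z|a\rangle=\omega^a|a\rangle$, so that $ZX=\omega XZ$. A *Weyl operator* is a tensor product of operators $X^aZ^b$, and its *label* is its vector of exponents over $\mathbb F_q$. We use three standard facts.

- **(W1)** The Weyl operators form an orthogonal basis of the matrix algebra.
- **(W2)** For each linear form $f$ on labels there is a Weyl operator $\Lambda_f$ such that $\Lambda_f^\dagger A\Lambda_f=\omega^{f(A)}A$ for all Weyl operators $A$. Here $f(A)$ is the value of $f$ on the label of $A$.
- **(W3)** Keeping only those Weyl terms of an operator whose labels lie in a given affine subspace does not increase its norm.

For (W3), fix $A_0$ with label in the affine subspace. The truncation of $F$ is the average of $\omega^{-f(A_0)}\Lambda_f^\dagger F\Lambda_f$ over the linear forms $f$ that are constant on that subspace.

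We also use the following bound for the pretty good measurement.

**Fact 1** (Barnum and Knill [22])**.** *For any states $\sigma_1,\dots,\sigma_M$ there is a measurement that identifies a uniformly chosen $\sigma_t$ with error probability at most $\frac1M\sum_{t\ne t'}\|\sqrt{\sigma_t}\sqrt{\sigma_{t'}}\|_1$.*

### 2.2 Separable measurements and quantum statistical queries

**Definition 1** ($k$-separable measurement)**.** *Divide $kT$ copies of a state into $T$ blocks of $k$ copies. A measurement is $k$-separable if each of its POVM elements is a sum of operators $E_1\otimes\cdots\otimes E_T$, where $E_b\ge0$ acts on block $b$.*

This class contains every protocol of local operations on blocks and classical communication between them. Such a protocol may be adaptive, keep post-measurement states, and return to a block any number of times. For $k=1$ it includes the sequential measurements on the same copy proposed in [10], with no privacy budget.

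**Definition 2** (QSQ oracle)**.** *Given a Hermitian contraction $A$ and a tolerance $\tau>0$, a QSQ oracle for $\rho$ returns a number within $\tau$ of $\mathrm{Tr}(A\rho)$.*

### 2.3 Quantum differential privacy

**Definition 3** (QLDP channel [11])**.** *A channel $\mathcal N$ is $(\varepsilon,\delta)$-QLDP if, for all input states $\rho,\rho'$ and all $0\le F\le\mathbb I$,*
$$\mathrm{Tr}(F\mathcal N(\rho))\le e^\varepsilon\,\mathrm{Tr}(F\mathcal N(\rho'))+\delta .$$

In a *noninteractive $(\varepsilon,\delta)$-QLDP algorithm*, each user applies such a channel to her single copy and sends the output. The curator then measures the messages jointly.

### 2.4 Random matrices

An $n\times n$ *Ginibre matrix* has independent centered complex Gaussian entries of variance $1/n$.

**Fact 2** ([20, Theorem 3.3], in the form of [21, Remark 4.6])**.** *Let $Y_j$ be independent $n\times n$ Ginibre matrices. Let $a_j$ be $K\times K$ matrices with $\sum_j a_j^\dagger a_j\le\mathbb I$ and $\sum_j a_ja_j^\dagger\le\mathbb I$. Then, for $0\le s\le n/2$,*
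$$\mathbb E\exp\Big(s\Big\|\sum_jY_j\otimes a_j\Big\|^2\Big)\le Kn\,\exp(4s+4s^2/n).$$

## 3 The separation

In this section we prove the following theorem.

**Theorem 1** (Separation of QLDP algorithms from $k$-separable measurements)**.** *For all integers $k,h\ge1$ there is a family of $M\le2^{\mathrm{poly}(k,h)}$ states $\rho_t$ on $\mathrm{poly}(k,h)$ qubits with the following properties.*

1. *For all $\varepsilon,\beta\in(0,1]$, a noninteractive $(\varepsilon,2^{-h})$-QLDP algorithm identifies every $t$ with probability at least $1-\beta$ from $O(k^2\varepsilon^{-2}\log(M/\beta))$ copies of $\rho_t$.*
2. *Every $k$-separable measurement on at most $2^h$ blocks identifies a uniformly random $t$ with probability less than $1/4$.*

*For fixed $k$, we have $\log M=\Theta(h)$, the states have $O(h^3)$ qubits, and each message has $O(h)$ qubits.*

We first fix the parameters. Let $q$ be the smallest prime larger than $\max\{k,66\}$, so that $q=O(k)$. Set
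$$\kappa=1-\frac1{18q^2},\qquad \eta=2^{-h-4},$$
$$r=\lceil C_0q^2(h+\ln q)\rceil,\qquad m=\big\lceil36q^2\big((2r+1)k\ln q+h+4\big)\big\rceil,$$
where $C_0$ is a sufficiently large absolute constant. Then
$$mq^2\kappa^r\le2^{-h},\qquad q^{(2r+1)k}\kappa^{m/2}\le\eta. \tag{1}$$
Both inequalities use $\kappa\le e^{-1/(18q^2)}$. The first also uses $\ln(mq^2)\le\ln C_0+O(h+\ln q)$. Finally, set
$$N=q^{4m+1},\qquad L=k^2/\eta,\qquad M=3^m .$$

### 3.1 A three-term inequality

For unitaries $U,V$ and a unit vector $\psi$,
$$\|\psi+U\psi+V\psi\|^2=9-\|\psi-U\psi\|^2-\|\psi-V\psi\|^2-\|U\psi-V\psi\|^2.$$
Consequently,
$$\min_{\|\psi\|=1}\big(\|\psi-U\psi\|^2+\|\psi-V\psi\|^2\big)\ge\frac2{q^2}\quad\Longrightarrow\quad\|\mathbb I+U+V\|\le3-\frac1{3q^2}. \tag{2}$$

A *random pair* on $\mathbb C^N$ consists of $u=Z\otimes\mathbb I_{N/q}$ and $v=WuW^\dagger$, where $W$ is a Haar random unitary. Both have order $q$, and their nontrivial powers are traceless.

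**Lemma 1.** *Let $(u,v)$ be a random pair and let $\mu,\nu\in\mathbb F_q\setminus\{0\}$. Fix a linear space $\mathcal E$ of $K\times K$ matrices, of dimension at most $J$. Except with probability at most $8NK(54q^2)^{6J}e^{-N/q}$, all $A,B,C\in\mathcal E$ satisfy*
$$\|u^\mu\otimes A+v^\nu\otimes B+\mathbb I\otimes C\|\le3\kappa\max\{\|A\|,\|B\|,\|C\|\}.$$

*Proof.* First fix unitaries $A,B,C$, not necessarily in $\mathcal E$. Multiplying by $\mathbb I\otimes C^\dagger$, we may assume $C=\mathbb I$. Put $U=u^\mu\otimes A$ and $V=v^\nu\otimes B$.

Let $P$ and $Q$ be the spectral projections of $U$ and $V$ for the arc $\{e^{\mathrm i\theta}:|\theta|<\pi/q\}$. Outside this arc $|1-e^{\mathrm i\theta}|\ge2/q$. Hence, for every unit vector $\psi$,
$$\|\psi-U\psi\|^2+\|\psi-V\psi\|^2\ge\frac4{q^2}\big(2-\|P+Q\|\big)\ge\frac4{q^2}\big(1-\|PQ\|\big).$$
So (2) applies whenever $\|PQ\|\le1/2$.

Let $n=N/q$ and $\Pi_a=|a\rangle\langle a|\otimes\mathbb I_n$ for $a\in\mathbb F_q$. The rotations of the arc by distinct powers of $\omega$ are disjoint. Therefore
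$$P=\sum_a\Pi_a\otimes P_a,\qquad Q=\sum_bW\Pi_bW^\dagger\otimes Q_b,$$
where $P_a$ and $Q_b$ are spectral projections of $A$ and $B$ with $\sum_aP_a\le\mathbb I$ and $\sum_bQ_b\le\mathbb I$. It follows that $\|PQ\|=\|\Psi(W)\|$ for the linear map
$$\Psi(W)=\sum_{a,b}\Pi_aW\Pi_b\otimes P_aQ_b .$$

Let $G$ be an $N\times N$ Ginibre matrix. Up to the order of tensor factors,
$$\sqrt q\,\Psi(G)=\sum_{a,b}Y_{ab}\otimes\big(|a\rangle\langle b|\otimes P_aQ_b\big),$$
where the $Y_{ab}$ are independent $n\times n$ Ginibre matrices. The coefficients satisfy the hypothesis of Fact 2, because
$$\sum_{a,b}|b\rangle\langle b|\otimes Q_bP_aQ_b\le\mathbb I,\qquad\sum_{a,b}|a\rangle\langle a|\otimes P_aQ_bP_a\le\mathbb I .$$
Taking $s=n/2$ gives $\mathbb E\exp(nq\|\Psi(G)\|^2/2)\le NKe^{3n}$.

We pass from $G$ to $W$ by the usual comparison. In the polar decomposition $G=W|G|$, the unitary $W$ is Haar random and independent of $|G|$, and $\mathbb E|G|=c\,\mathbb I$ for a scalar $c$. The expected normalized traces of $|G|^2$ and $|G|^4$ are 1 and 2, so Hölder's inequality gives $c\ge1/\sqrt2$. By Jensen's inequality,
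$$\mathbb E\exp\big(nq\|\Psi(W)\|^2/4\big)\le NKe^{3n}.$$
Since $q\ge64$, Markov's inequality yields
$$\Pr\big[\|PQ\|>1/2\big]\le NKe^{3n-nq/16}\le NKe^{-n}.$$

Every square contraction is the average of two unitaries. So, for fixed contractions $A,B,C$, the norm in the lemma is at most $3-1/(3q^2)$, except with probability $8NKe^{-n}$.

Finally, equip $\mathcal E^3$ with the maximum of the three operator norms. Its real dimension is at most $6J$, so its unit ball has a $1/(18q^2)$-net of size at most $(54q^2)^{6J}$. Take a union bound over this net. Passing from the net to the ball costs at most $1/(6q^2)$, which leaves the bound $3-1/(6q^2)=3\kappa$. □

### 3.2 The states and the channel

**Registers.** A *cell* has one tensor factor $\mathbb C^N$, called a *leg*, for each unordered pair of positions $(a,b),(a',b')\in[3]^2$ with $a\ne a'$ and $b\ne b'$. There are 18 legs. On each leg we draw an independent random pair, and assign $u$ to one of the two positions and $v$ to the other. Let $S(a,b)$ be the tensor product of the four unitaries assigned to position $(a,b)$, extended by the identity on the other legs. Distinct positions that share a coordinate use disjoint legs, so their operators commute.

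The input has three registers.

- The *key register* consists of cells indexed by $(i,j)\in[m]\times[r]$, with operators $S_{ij}(a,b)$.
- The *data register* consists of $m$ pairs of qudits and has dimension $D=q^{2m}$. On a pair, set $\gamma(1)=X\otimes\mathbb I$, $\gamma(2)=Z\otimes\mathbb I$ and $\gamma(3)=\mathbb I\otimes Z$.
- The *seed register* holds a value $z\in[L]$. We draw all the random pairs independently for each seed. A suffix $[z]$ indicates the seed when needed.

The random pairs will be fixed once and for all, and are known to everyone. Let $d=N^{18mr}D$ be the joint dimension of key and data.

**Operators.** Let $\mathcal V_n$ be the space of tuples $w=(w_1,\dots,w_n)$ of vectors in $\mathbb F_q^3$ that all have the same coordinate sum. Denote this sum by $e(w)$. We have $|\mathcal V_n|=q^{2n+1}$. For $c\in[3]^n$, let $\hat c\in\mathcal V_n$ be the tuple whose $i$-th entry is the $c_i$-th standard basis vector.

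For $w\in\mathcal V_m$ and $t\in[3]^m$, define the Weyl operators
$$\gamma^w=\bigotimes_{i=1}^m\gamma(1)^{w_{i1}}\gamma(2)^{w_{i2}}\gamma(3)^{w_{i3}},\qquad\Gamma_t=\gamma^{\hat t}.$$
The label of $\gamma^w$ is an injective linear function of $w$. For $x\in[3]^r$ and $y\in\mathcal V_r$, define
$$C_x^w=\Big(\prod_{i,j,b}S_{ij}(x_j,b)^{w_{ib}}\Big)\otimes\gamma^w,\qquad R_t^y=\Big(\prod_{i,j,a}S_{ij}(a,t_i)^{y_{ja}}\Big)\otimes\Gamma_t^{e(y)} .$$
Each is a tensor product over the legs and the data register. The map $y\mapsto R_t^y$ is a unitary representation of $\mathcal V_r$, and $\mathrm{Tr}R_t^y=0$ for $y\ne0$. The two families meet in the identity
$$C_x^{e\hat t}=R_t^{e\hat x}\qquad(e\in\mathbb F_q). \tag{3}$$

**States.** Let $\lambda(0)=1$, $\lambda(\pm1)=1/2$, and $\lambda(e)=0$ for all other $e\in\mathbb F_q$. For $t\in[3]^m$, set
$$\rho_t[z]=\frac1d\sum_{y\in\mathcal V_r}\lambda(e(y))\,R_t^y[z],\qquad\rho_t=\mathbb E_z\,|z\rangle\langle z|\otimes\rho_t[z].$$
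These operators have trace one. They are positive because, for any $x$,
$$d\,\rho_t[z]=\Big(\sum_{y:\,e(y)=0}R_t^y\Big)\Big(\mathbb I+\frac{R_t^{\hat x}+R_t^{-\hat x}}2\Big)$$
is a product of commuting positive operators. We write $\rho_0$ for the maximally mixed state of the three registers.

**Channel.** The channel $\Phi$ acts as follows.

1. Measure the seed, and use the operators belonging to the outcome.
2. Draw $x\in[3]^r$ uniformly. Measure the commuting operators $S_{ij}(x_j,b)$ for all $i,j,b$, obtaining eigenvalues $\omega^{s_{ijb}}$.
3. Draw a linear form $f$ on the labels of the data register, uniformly subject to $f(\gamma^w)=\sum_{i,j,b}w_{ib}s_{ijb}$ for all $w\in\mathcal V_m$.
4. Apply $\Lambda_f$ to the data register and output that register. Discard everything else.

Let $\Phi_x$ be the channel on key and data obtained by fixing the seed and $x$. By (W2),
$$\Phi_x^\dagger(\gamma^w)=C_x^w\quad(w\in\mathcal V_m),\qquad\Phi_x^\dagger(A)=0\quad\text{for every other Weyl operator }A. \tag{4}$$
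The second identity holds because $f(A)$ is uniform for such $A$. Each user applies the channel
$$\mathcal N(\rho)=p\,\Phi(\rho)+(1-p)\frac{\mathbb I}D,\qquad p=\frac{\varepsilon}{2q}.$$

The next lemma fixes the random pairs. Part (A) will give privacy, and part (B) will give the lower bound.

**Lemma 2.** *The random pairs can be chosen so that the following hold.*

**(A)** *Fix a seed, an index $i\in[m]$, and a nonzero $g\in\mathbb F_q^3$ with coordinate sum zero. For each $x\in[3]^r$, let $H_x$ be any contraction in $\mathrm{span}\{C_x^w:w\in\mathcal V_m,\ w_i=g\}$. Then $\|\mathbb E_xH_x\|\le\kappa^r$.*

**(B)** *Fix distinct seeds $z_1,\dots,z_k$, and $y^1,\dots,y^k\in\mathcal V_r$ such that some vector $y^s_j\in\mathbb F_q^3$ has at least two nonzero entries. Then, for all scalars $|\zeta_t|\le1$,*
$$\Big\|\mathbb E_t\,\zeta_t\bigotimes_{s=1}^kR_t^{y^s}[z_s]\Big\|\le\kappa^m .$$

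*Proof.* Both statements concern an average of contractions $H_c$ over $c\in[3]^n$. In (A) we have $c=x$ and $n=r$. In (B) we have $c=t$ and $n=m$. Call the operators $C_x^w$ in (A), or the operators $\bigotimes_sR_t^{y^s}[z_s]$ in (B), the *monomials* of the statement. Over all $c$ together, there are at most $J=q^{3m}$ of them.

We select one leg for each coordinate of $c$.

- In (A), the vector $g$ has nonzero entries at some $b\ne b'$. For coordinate $j$, select the leg of cell $(i,j)$ that joins $(1,b)$ and $(2,b')$.
- In (B), let $y_j^s$ have nonzero entries at $a\ne a'$. For coordinate $i$, select the leg of cell $(i,j)$ in copy $s$ that joins $(a,1)$ and $(a',2)$.

Consider the factor of a monomial of $H_c$ on the leg selected for coordinate $l$. It depends only on $c_l$. For $c_l=3$ it is the identity. For $c_l=1$ and $c_l=2$ it is $u^\mu$ and $v^\nu$ in some order, with $\mu,\nu\ne0$.

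Let $\mathcal E$ be the span of all the monomials with this factor deleted. This space does not depend on the random pair of the selected leg. In (B), this is where we use that the seeds are distinct. We can therefore condition on all other random pairs and apply Lemma 1 to $\mathcal E$.

Suppose that the conclusion of Lemma 1 holds for all $n$ selected legs. Let $H_{c_1\dots c_l}$ be the average of $H_c$ over the last $n-l$ coordinates. Then
$$H_{c_1\dots c_{l-1}}=\frac13\sum_{c_l\in[3]}H_{c_1\dots c_l},$$
and the three summands have the forms $u^\mu\otimes A$, $v^\nu\otimes B$ and $\mathbb I\otimes C$ with $A,B,C\in\mathcal E$. Hence
$$\|H_{c_1\dots c_{l-1}}\|\le\kappa\max_{c_l}\|H_{c_1\dots c_l}\|.$$
Iterating gives $\|\mathbb E_cH_c\|\le\kappa^n$, simultaneously for all admissible choices of the $H_c$.

Over all instances of (A) and (B), we apply Lemma 1 at most $m(Lmq^2+L^kq^{(2r+1)k})$ times, always with $NK\le d^k$. The logarithm of this count is $O(m^2)$, and $k\ln d=O(m^4)$. The total failure probability is therefore at most
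$$\exp\big(O(m^4)+6q^{3m}\ln(54q^2)-q^{4m}\big),$$
which is less than 1 when $C_0$ is large. □

From now on we fix random pairs satisfying Lemma 2.

### 3.3 The private learner

**Proposition 1** (Local differential privacy)**.** *The channel $\mathcal N$ is $(\varepsilon,2^{-h})$-QLDP.*

*Proof.* We claim that, for every input state $\rho$ and every $0\le F\le\mathbb I$,
$$\mathrm{Tr}(F\Phi(\rho))\le q\Big(\frac{\mathrm{Tr}F}D+2^{-h}\Big). \tag{5}$$
Since $\Phi$ begins by measuring the seed, we may fix the seed and take $\rho$ to be any state of key and data.

By (W2), there is a Weyl operator $\Lambda$ with $\Lambda^\dagger\gamma^w\Lambda=\omega^{e(w)}\gamma^w$ for all $w\in\mathcal V_m$. Set
$$\bar F=\frac1q\sum_{a=0}^{q-1}\Lambda^{-a}F\Lambda^a .$$
All summands are positive, so $F\le q\bar F$.

Let $F_0$ be the part of the Weyl expansion of $F$ on the operators $\gamma^w$ with $w\in\mathcal V_m$ and $e(w)=0$. By (4), $\Phi_x^\dagger(\bar F)=\Phi_x^\dagger(F_0)$. Grouping the terms of $F_0$ by the first nonzero entry of $w$ gives
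$$F_0=\frac{\mathrm{Tr}F}D\,\mathbb I+\sum_{i=1}^m\sum_gF_{i,g}.$$
Here $g$ ranges over the $q^2-1$ nonzero vectors with coordinate sum zero, and $F_{i,g}$ contains the terms with $w_1=\dots=w_{i-1}=0$ and $w_i=g$.

By (W3), each $F_{i,g}$ is a contraction. So is $\Phi_x^\dagger(F_{i,g})$, since $\Phi_x^\dagger$ is unital and completely positive. By (4), this operator lies in the span considered in Lemma 2(A). Hence $\|\mathbb E_x\Phi_x^\dagger(F_{i,g})\|\le\kappa^r$, and
$$\mathrm{Tr}\big(\bar F\,\mathbb E_x\Phi_x(\rho)\big)\le\frac{\mathrm{Tr}F}D+mq^2\kappa^r .$$
Together with (1), this proves (5).

For any two inputs $\rho,\rho'$, we now have
$$\mathrm{Tr}(F\mathcal N(\rho))\le(1-p+pq)\frac{\mathrm{Tr}F}D+pq\,2^{-h},\qquad\mathrm{Tr}(F\mathcal N(\rho'))\ge(1-p)\frac{\mathrm{Tr}F}D .$$
Since $pq=\varepsilon/2\le1$ and $1+pq/(1-p)\le1+\varepsilon\le e^\varepsilon$, the proposition follows. □

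Define the Hermitian contractions $O_t=(\Gamma_t+\Gamma_t^\dagger)/2$.

**Proposition 2** (Utility)**.** *We have $\Phi(\rho_t)=(\mathbb I+O_t)/D$. Moreover, there is a measurement on $n=\lceil128q^2\varepsilon^{-2}\ln(M^2/\beta)\rceil$ copies of $\mathcal N(\rho_t)$ that identifies every $t$ with probability at least $1-\beta$.*

*Proof.* Fix $z$ and $x$. By (4), the output $\Phi_x(\rho_t[z])$ is determined by the numbers $\mathrm{Tr}(C_x^w\rho_t[z])$. Every term of $\rho_t[z]$ acts on the data as a power of $\Gamma_t$, so these numbers vanish unless $w=e\hat t$ for some $e\in\mathbb F_q$. In that case, (3) gives
$$\mathrm{Tr}\big(C_x^{e\hat t}\rho_t[z]\big)=\mathrm{Tr}\big(R_t^{e\hat x}\rho_t[z]\big)=\lambda(-e).$$
So the output is $(\mathbb I+O_t)/D$ for every $z$ and $x$.

The messages are therefore $\sigma_t=(\mathbb I+pO_t)/D$. By (W1), $\mathrm{Tr}(O_tO_{t'})/D$ equals $1/2$ if $t=t'$ and $0$ otherwise. Testing against $O_t$ gives $\|\sigma_t-\sigma_{t'}\|_1\ge p/2$ for $t\ne t'$. By the Fuchs–van de Graaf inequality,
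$$\|\sqrt{\sigma_t}\sqrt{\sigma_{t'}}\|_1\le\sqrt{1-p^2/16}\le e^{-p^2/32}.$$
Apply Fact 1 to the states $\sigma_t^{\otimes n}$. The error on any single $t$ is at most $M$ times the average error, and hence at most $M^2e^{-np^2/32}\le\beta$. □

### 3.4 The lower bound

We first show that each measurement outcome on a block is almost insensitive to $t$.

**Lemma 3.** *For distinct seeds $z_1,\dots,z_k$ and every state $\varphi$ on $k$ copies of key and data,*
$$\mathbb E_t\Big|d^k\,\mathrm{Tr}\Big(\varphi\bigotimes_{s=1}^k\rho_t[z_s]\Big)-1\Big|\le\eta .$$

*Proof.* Expand the tensor product. The tuple $y^1=\dots=y^k=0$ contributes 1. There are fewer than $q^{(2r+1)k}$ other tuples with a nonzero coefficient. Each coefficient is at most 1, and each such tuple has $e_s:=e(y^s)\in\{0,\pm1\}$ for all $s$.

Fix one such tuple and write $R_t=\bigotimes_sR_t^{y^s}[z_s]$. By (1), it suffices to prove
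$$\mathbb E_t|\mathrm{Tr}(\varphi R_t)|\le\kappa^{m/2}. \tag{6}$$
If some $y_j^s$ has at least two nonzero entries, this follows from Lemma 2(B), with $\zeta_t$ chosen to cancel the phase of $\mathrm{Tr}(\varphi R_t)$.

Otherwise, each $y^s$ equals $e_s\hat x^s$ for some $x^s\in[3]^r$. The number $k'$ of nonzero $e_s$ satisfies $1\le k'\le k<q$. Write $R_t=A_t\otimes G_t$, where $A_t$ acts on the keys and $G_t=\bigotimes_s\Gamma_t^{e_s}$ acts on the data.

In cell $(i,j)$ of copy $s$, the unitaries $A_t$ involve only the commuting operators $S_{ij}(x_j^s,b)$, $b\in[3]$. So the $A_t$ have a common eigenbasis. By measuring the keys in this basis and using the triangle inequality, we reduce (6) to the bound $\mathbb E_t|\mathrm{Tr}(\varphi'G_t)|\le\kappa^{m/2}$ for all states $\varphi'$ of the data.

As in [6, 8], we pass to two copies of $\varphi'$:
$$\big(\mathbb E_t|\mathrm{Tr}(\varphi'G_t)|\big)^2\le\mathbb E_t\,\mathrm{Tr}\big((\varphi'\otimes\varphi')(G_t\otimes G_t^\dagger)\big)\le\|\mathbb E_t\,G_t\otimes G_t^\dagger\|=\Big\|\frac{U_1+U_2+U_3}3\Big\|^m,$$
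where $U_b=\bigotimes_s\big(\gamma(b)^{e_s}\otimes\gamma(b)^{-e_s}\big)$.

The unitary $U_3$ commutes with $U_1$ and $U_2$, and $U_2U_1=\omega^{2k'}U_1U_2$. So $U=U_3^\dagger U_1$ and $V=U_3^\dagger U_2$ satisfy $VU=\omega^{2k'}UV$, with $\omega^{2k'}\ne1$. For every unit vector $\psi$,
$$\frac4q\le|1-\omega^{2k'}|=\|UV\psi-VU\psi\|\le2\big(\|\psi-U\psi\|+\|\psi-V\psi\|\big).$$
This implies the hypothesis of (2). Hence $\|U_1+U_2+U_3\|\le3\kappa$, which proves (6). □

The next step is the one-sided likelihood ratio argument of [6], applied to separable measurements.

**Proposition 3.** *Fix a $k$-separable measurement on $T$ blocks. Let $P_t$ and $P_0$ be its outcome distributions on copies of $\rho_t$ and $\rho_0$. Then*
$$\mathbb E_t\,d_{\mathrm{TV}}(P_t,P_0)\le3T\eta .$$

*Proof.* Refining the outcomes can only increase total variation distance. We may therefore assume that every POVM element is a product $E_1\otimes\cdots\otimes E_T$.

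Let $\tilde\rho_t$ and $\tilde\rho_0$ be $\rho_t^{\otimes k}$ and $\rho_0^{\otimes k}$ conditioned on the $k$ seeds being distinct. A repeated seed has probability at most $k^2/L=\eta$. Conditioning every block thus changes each outcome distribution by at most $T\eta$. Call the resulting distributions $\tilde P_t$ and $\tilde P_0$.

Let $E\ge0$ act on one block. Apply Lemma 3 to each normalized nonzero operator $\langle z_1\dots z_k|E|z_1\dots z_k\rangle$, and average over distinct seeds. This gives
$$\mathbb E_t\big|\mathrm{Tr}(E\tilde\rho_t)-\mathrm{Tr}(E\tilde\rho_0)\big|\le\eta\,\mathrm{Tr}(E\tilde\rho_0).$$

For nonnegative numbers $a_b$ and $a_b'$,
$$\Big(\prod_ba_b-\prod_ba_b'\Big)_+\le\prod_ba_b-\prod_b\min\{a_b,a_b'\}\le\sum_b|a_b-a_b'|\prod_{c\ne b}a_c .$$
For an outcome $o$ with element $E_1\otimes\cdots\otimes E_T$, take $a_b=\mathrm{Tr}(E_b\tilde\rho_0)$ and $a_b'=\mathrm{Tr}(E_b\tilde\rho_t)$. The $a_b$ do not depend on $t$, so
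$$\mathbb E_t\big(\tilde P_0(o)-\tilde P_t(o)\big)_+\le T\eta\,\tilde P_0(o).$$
Summing over $o$ gives $\mathbb E_t\,d_{\mathrm{TV}}(\tilde P_t,\tilde P_0)\le T\eta$. The triangle inequality completes the proof. □

*Proof of Theorem 1.* Part 1 follows from Propositions 1 and 2.

For part 2, let $T\le2^h$, so that $3T\eta\le3/16$. A guess based on a sample from $P_0$ equals a uniform $t$ with probability at most $1/M$. By Proposition 3, the actual success probability is at most $1/M+3/16<1/4$.

The input has $\log_2(Ld)=O(m^2r\log q)$ qubits, and a message has $2m\log_2q$ qubits. Both $r$ and $m$ are $\mathrm{poly}(k,h)$, and both are $\Theta(h)$ for fixed $k$. □

## 4 Implications for quantum local learning

For fixed $k$ and $\varepsilon$, Theorem 1 compares $O(\log M)$ private copies with $M^{\Omega(1)}$ non-private ones. Up to the constant in the exponent, the lower bound cannot be larger. Indeed, states that can be identified from $n$ copies are pairwise $\Omega(1/n)$ apart in trace distance. Testing each pair separately then identifies them with $\mathrm{poly}(M,n)$ single-copy measurements.

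The same channel gives a locally private algorithm for shadow tomography [23] that works on arbitrary input states.

**Theorem 2** (Locally private shadow tomography)**.** *For all $k,h\ge1$ there are $M\le2^{\mathrm{poly}(k,h)}$ Hermitian contractions $B_t$ on $\mathrm{poly}(k,h)$ qubits with the following properties. Consider the task of estimating all the values $\mathrm{Tr}(B_t\rho)$ within $\alpha$, with probability at least $2/3$, for an arbitrary unknown state $\rho$.*

1. *For all $\varepsilon,\alpha\in(0,1]$, a noninteractive $(\varepsilon,2^{-h})$-QLDP algorithm solves the task with $\mathrm{poly}(k,h,1/\varepsilon,1/\alpha)$ copies.*
2. *For $\alpha=1/5$, every $k$-separable measurement that solves the task uses more than $2^h$ blocks.*
3. *For $\alpha=1/5$, every adaptive QSQ algorithm that solves the task with $Q$ queries of tolerance $\tau\le1$ has $Q\tau^{-2}\log(2Q)=\Omega(2^h)$.*

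*Proof.* Take $B_t=\Phi^\dagger(O_t)$. Since $O_t$ is traceless, every state $\rho$ satisfies
$$\mathrm{Tr}(O_t\mathcal N(\rho))=p\,\mathrm{Tr}(B_t\rho).$$
Bădescu and O'Donnell [24] estimate $M$ Hermitian contractions in dimension $D$ within $\alpha'$, with probability at least $2/3$, from $\tilde O(\log^2M\cdot\log D/\alpha'^4)$ copies. The curator runs their algorithm on the messages, with observables $O_t$ and $\alpha'=p\alpha$, and divides the estimates by $p$. This proves part 1.

By Proposition 2, $\mathrm{Tr}(B_t\rho_t)=1/2$. By (4), $\mathrm{Tr}(B_t\rho_0)=0$ for all $t$, because the operators $C_x^{\pm\hat t}$ are traceless. Estimates within $1/5$ therefore distinguish $\rho_0$ from every $\rho_t$ with advantage at least $1/3$. With at most $2^h$ blocks, Proposition 3 bounds the average advantage by $3/16$. This proves part 2.

By Hoeffding's inequality, $O(Q\tau^{-2}\log(2Q))$ single-copy measurements answer all $Q$ queries correctly with probability $0.99$. The resulting advantage is at least $1/3-0.02>3/16$. Placing each copy in its own block and applying Proposition 3 proves part 3. □

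The equivalence of [10] thus concerns private *measurements*, and it cannot be extended to approximately private channels by strengthening the oracle within the few-copy setting. Parts 1 and 2 rule out a polynomial simulation by any oracle whose answers can be produced by $k$-separable measurements on polynomially many blocks. This includes classical shadows and statistical queries to $\rho^{\otimes k}$.

## 5 Discussion and future work

We have shown that a curator who receives only locally private messages can learn exponentially faster than a learner who holds the raw copies but cannot entangle many of them. For fixed $k$, an exponential gap remains even at $\varepsilon=2^{-h/3}$. On $n$ qubits, the advantage of quantum memory therefore survives at $\varepsilon,\delta=2^{-\Omega(n^{1/3})}$. By [16], it disappears once $\varepsilon$ and $\delta$ are sufficiently far below $2^{-n}$. It would be interesting to locate the transition.

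The main remaining question is whether the separation holds with $\delta=0$. Our channel does not achieve this. An input can fix all the keys measured for one particular $x$, and the user draws that $x$ with probability $3^{-r}$. This produces a likelihood ratio of at least $p\,3^{-r}q^m$ on an event of very small probability. Removing it would require $r=\Omega(m\log q)$, while our lower bound needs $r$ to be a small fraction of $m$.

Finally, the unitaries of Lemma 2 are obtained by the probabilistic method, and we do not know how to implement either the channel or the curator's measurement in polynomial time. An explicit key register with the same two properties would be a first step towards a computationally efficient separation.
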